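\documentclass[prc,onecolumn,tightenlines,12pt]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\begin{document}

\title{Deformations of incomplete GUE spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An incomplete spectrum is what remains after eigenvalues of a random matrix are removed at random. We determine which small deformations such a spectrum can still reveal, to any statistical test, for the Gaussian unitary ensemble (GUE) of size $N$. The levels are displaced by an amount $N^{-z}$ along a polynomial vector field. In the complete spectrum this is invisible in total variation exactly when $z>1$. If the fractions of kept and of removed levels both stay away from zero, it is invisible exactly when $z>2/3$ if an edge moves, and exactly when $z>1/2$ if both edges stay fixed. These are the exponents of independent points drawn from the semicircle law. In particular, an asymptotically Gaussian disorder is invisible in the whole incomplete spectrum as soon as it is invisible in the largest level. The proof rests on a concentration theorem valid for every determinantal projection process of finite rank. The same theorem shows that, when a positive fraction of a circular unitary spectrum is lost, the number of missing levels cannot be estimated to within $N^{1/2-\epsilon}$.
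\end{abstract}
\maketitle

\section{Introduction}

Tracy and Widom (TW) found in 1994 the limit law of the largest eigenvalue of the GUE \cite{TW}. Fourteen years later, Bohigas, de Carvalho and Pato examined two ways of deforming it \cite{BCP}. In the disordered ensemble, the matrix is divided by $\sqrt{\xi/\bar\xi}$, where $\xi$ is an independent positive variable with mean $\bar\xi$ and standard deviation $\sigma_w$. For asymptotically Gaussian disorder with $\sigma_w/\bar\xi=N^{-z}$, they found that the largest eigenvalue keeps the TW law precisely when $z>2/3$. In the incomplete spectrum, only a fraction $f$ of the levels is kept, and the law of the largest one goes from TW to Weibull as $f$ decreases from one to zero.

The second model comes from experiment, where levels are always missed \cite{BP}, and many of its statistics are now understood. Among them are the tails of the largest level \cite{BCI,BB}, gap probabilities \cite{CC}, linear statistics \cite{BD,Lambert}, and the conditional law of the missing levels \cite{CG}. These works describe given observables. They do not say how much the best possible observable could reveal about the underlying ensemble.

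For complete spectra it reveals a great deal, because their levels are rigid. The trace of $H^2$ already detects disorder for every $z\le1$, far below the scale to which the largest level responds. Related rigidity and recovery results at the edge are in Refs. \cite{Bufetov,GL}. Removing levels destroys rigidity in a qualitative sense \cite{GK}, and it buries linear statistics in sampling noise. This does not settle the matter. When $f$ is close to one the spectrum contains long complete runs, and one may hope to locate the holes, fill them in and regain most of the lost precision. A similar question arises for partial measurements of one-dimensional fermions, where it has been treated by renormalization group arguments \cite{GWA}.

Our purpose is to show that, in the unitary class, the precision cannot be regained. We displace the levels by $N^{-z}$ along a polynomial vector field and keep a fraction of them that stays away from zero and one. The total variation distance to the undeformed law then tends to zero if and only if $z>2/3$ when an edge moves, and if and only if $z>1/2$ when neither does (Theorem \ref{thm:def}). The exponent of Ref. \cite{BCP}, obtained there for one eigenvalue, is thus the threshold for all the observables of an incomplete spectrum at once (Theorem \ref{thm:dis}). We also obtain a limit on the accuracy with which missing levels can be counted in the circular unitary ensemble (Theorem \ref{thm:cue}).

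These results follow from a general fact about determinantal processes (Theorem \ref{thm:iso}). The observed levels span a random subspace. If a vector is nearly orthogonal to the span of polylogarithmically many levels, then its matrix elements with the projection on that subspace stay concentrated up to any fraction $f<1$. No expansion in $f$ is made. We use the sequential sampling of Ref. \cite{HKPV}, the sprinkling idea of percolation theory, and a varying H\"older exponent in the manner of Gross \cite{Gross}. Martingales of the kind used below are familiar in volume sampling \cite{DW}.

We normalize the GUE so that its unordered eigenvalues $x_1,\dots,x_N$ have density proportional to
\begin{equation}
\prod_{i<k}(x_i-x_k)^2\prod_i e^{-Nx_i^2/2}. \label{gue}
\end{equation}
The limiting density is the semicircle $\rho(x)=\sqrt{4-x^2}/2\pi$. Since (\ref{gue}) is symmetric, the incomplete spectrum with $m$ levels is simply $(x_1,\dots,x_m)$. If the levels are kept independently with probability $f$, one conditions on their number.

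Three known facts will be used. First, for a polynomial $g$ the variable $\sum_i g(x_i)-N\int g\,d\rho$ has all its moments bounded uniformly in $N$ \cite{AGZ}. Second, for fixed $k$ the $k$ largest eigenvalues, centered at $2$ and multiplied by $N^{2/3}$, are tight \cite{TW,AGZ}. Third \cite{LR},
\begin{equation}
\Prob\left(\max_i|x_i|>2+u\right)\le C\exp(-cNu^{3/2}),\qquad 0<u\le1. \label{tail}
\end{equation}

Throughout, $|\cdot|$ is the Euclidean norm, $\langle\cdot,\cdot\rangle$ is linear in its second argument, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $(n)_m=n(n-1)\cdots(n-m+1)$. The constants $C$ and $c$ may depend on fixed parameters, such as $f$, $p$, $\epsilon$ and the vector field, but not on the size of the system, which is always taken large.

\section{Incomplete determinantal spectra}\label{sec:det}

Only the determinantal structure matters in this section. Let $v$ be a measurable map from a $\sigma$-finite measure space to $\mathbb C^n$ such that $\int v(x)v(x)^*dx=I$. For a finite list $S$ of points, let $D(S)$ be the Gram determinant of the vectors $v(x)$, $x\in S$, and let $P_S$ be the orthogonal projection on their span. Then
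\begin{equation}
D(S,x)=D(S)\,|(I-P_S)v(x)|^2,\qquad \int D(S,x)\,dx=(n-\#S)\,D(S). \label{gram}
\end{equation}
Hence $D(x_1,\dots,x_n)/n!$ is a symmetric probability density. It defines the general determinantal projection process of rank $n$. Its first $m$ points have density $D(x_1,\dots,x_m)/(n)_m$.

Write $P_m$ for the projection associated with the first $m$ points, and $g_m$ for the unit vector in the direction of $(I-P_{m-1})v(x_m)$. The $g_m$ are orthonormal, and (\ref{gram}) gives
\begin{equation}
\E\left[g_mg_m^*\mid x_1,\dots,x_{m-1}\right]=\frac{I-P_{m-1}}{n-m+1}. \label{mean}
\end{equation}

Fix $f<1$ and a vector $e$, and put
\begin{equation}
U_m=|\langle g_m,e\rangle|,\qquad j=\lceil(\log n)^{11}\rceil,\qquad |e|_*=\left(\E|P_je|^j\right)^{1/j}. \label{star}
\end{equation}
The norm $|e|_*$ involves only $j$ levels. It satisfies $|e|/\sqrt n=\|U_1\|_2\le|e|_*\le|e|$. Most of this section is devoted to proving that, for every fixed $p\ge2$,
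\begin{equation}
\|U_m\|_p\le C|e|_*\qquad\text{for all } m\le fn, \label{goal}
\end{equation}
with $C$ depending only on $f$ and $p$.

We first compare $U_{m+1}$ with $U_m$. Let $0<\theta\le1/4$ and $q\ge2$ satisfy $q\sqrt\theta\le C_0$. The constants in this comparison depend only on $C_0$. Condition on $x_1,\dots,x_{m-1}$ and set $x=x_m$, $y=x_{m+1}$ and $\nu=n-m+1$. Let $a_x$ be the unit vector in the direction of $(I-P_{m-1})v(x)$, and define
\[
u_x=\langle a_x,e\rangle,\qquad \kappa=\langle a_y,a_x\rangle,\qquad \pi(dx)=|(I-P_{m-1})v(x)|^2dx/\nu .
\]
The pair $(x,y)$ has law $\frac{\nu}{\nu-1}(1-|\kappa|^2)\,\pi(dx)\pi(dy)$, both of its marginals are $\pi$, and
\[
U_m=|u_x|,\qquad U_{m+1}=\frac{|u_y-\kappa u_x|}{\sqrt{1-|\kappa|^2}}.
\]
We have the pointwise inequality
\begin{equation}
\mathbf 1_{|\kappa|^2\le\theta}\,(1-|\kappa|^2)\,U_{m+1}^q\le|u_y|^q-q|u_y|^{q-2}\Re(\bar u_y\kappa u_x)+\frac{Cq}{\sqrt\theta}|\kappa|^2\left(|u_x|^q+|u_y|^q\right). \label{taylor}
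\end{equation}
For $|\kappa|^2\le\theta$ this is Taylor's formula, since $(1+\sqrt\theta)^q$ and $(1-\theta)^{-q}$ are bounded and $q^2\le C_0q/\sqrt\theta$. For $|\kappa|^2>\theta$ the last term dominates the middle one, so the right side is nonnegative.

By (\ref{mean}), $\int\kappa u_x\,\pi(dx)=u_y/\nu$ and $\int|\kappa|^2\pi(dx)=1/\nu$. The middle term of (\ref{taylor}) therefore has a nonpositive integral against $\pi(dx)\pi(dy)$, and
\[
\E\left[U_{m+1}^q;\,|\kappa|^2\le\theta\right]\le\left(1+\frac{Cq}{\nu\sqrt\theta}\right)\E U_m^q .
\]

The restriction on $\kappa$ can be written symmetrically. Let $Y=\{x_1,\dots,x_m\}$ and $\delta(S)=|(I-P_S)v(y)|^2$, which decreases when $S$ grows. Call $x_i\in Y$ \emph{essential} if
\[
\delta(Y)<(1-\theta)\,\delta(Y\setminus x_i),
\]
and let $Q$ be the number of essential points. Since $1-|\kappa|^2=\delta(Y)/\delta(Y\setminus x_m)$, the restriction says that $x_m$ is not essential. The variable $U_{m+1}$ is symmetric in the points of $Y$, so
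\begin{equation}
\E\left[U_{m+1}^q\left(1-\frac Qm\right)\right]\le\left(1+\frac{Cq}{\nu\sqrt\theta}\right)\E U_m^q. \label{step}
\end{equation}

We next show that $Q$ has an exponential tail. The idea is that most essential points keep their role when a few more levels are revealed, whereas it is unlikely that all the points playing that role should be old ones. Let $Z$ consist of the $r=\lfloor\theta(n-m)/100\rfloor$ points that follow $y$, and put $Y'=Y\cup Z$. With $Y_i=Y\setminus x_i$, define
\[
\omega_i=\frac{D(Y,y)}{D(Y_i)}\Big/\frac{D(Y,y,Z)}{D(Y_i,Z)}.
\]
Each of the two quotients is a product of two squared distances, one for $x_i$ and one for $y$, taken in either order. Adding $Z$ decreases each distance. Therefore
\begin{equation}
\omega_i\ge\frac{\delta(Y\setminus x_i)}{\delta(Y'\setminus x_i)}\ge1,\qquad \omega_i\ge\frac{\delta(Y)}{\delta(Y')}. \label{omega}
\end{equation}
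Given $Y$ and $y$, the list $Z$ has density $D(Y,y,Z)/[D(Y,y)\,(n-m-1)_r]$. By (\ref{gram}),
\[
\E[\omega_i\mid Y,y]\le\frac{(n-m+1)_r}{(n-m-1)_r}\le\left(1-\frac r{n-m}\right)^{-2}\le1+\frac{3\theta}{100}.
\]
Markov's inequality for $\omega_i-1$ shows that $\omega_i>1+\theta/2$ has conditional probability at most $0.06$. Let $\mathcal G$ be the event that $\omega_i\le1+\theta/2$ holds for $i=1$ and for at least half of the essential points. Then $\Prob(\mathcal G\mid Y,y)\ge1-0.06-0.12>1/2$.

Now consider the set
\[
T=\{x\in Y':\ \delta(Y'\setminus x)>(1+\theta/2)\,\delta(Y')\}.
\]
An essential point with $\omega_i\le1+\theta/2$ belongs to $T$, because (\ref{omega}) gives
\[
\delta(Y'\setminus x_i)>\frac{\delta(Y)}{(1-\theta)(1+\theta/2)}\ge(1+\theta/2)\,\delta(Y').
\]
On $\mathcal G$ no point $x$ of $Z$ belongs to $T$, because $\delta(Y'\setminus x)\le\delta(Y)\le\omega_1\delta(Y')$. Thus $\mathcal G$ implies that $\#T\ge Q/2$ and $T\subset Y$.

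The set $T$ is determined by $y$ and the unordered set $Y'$. Given these, $Y$ is a uniformly chosen subset of $Y'$ of size $m$, and it contains $T$ with probability at most $[m/(m+r)]^{\#T}$. It follows that, for every real $k\ge0$,
\begin{equation}
\Prob(Q\ge k)\le2e^{-4\gamma k},\qquad \gamma=\frac18\log\left(1+\frac rm\right). \label{exp}
\end{equation}
In particular $\E e^{2\gamma Q}\le3$.

This allows us to remove the factor $1-Q/m$ from (\ref{step}) at the price of a slightly smaller exponent. Define $q'$ by
\begin{equation}
\frac1{q'}=\frac1q+\frac1{q\gamma m}, \label{qprime}
\end{equation}
and assume $q'\ge2$. On the event $Q\le m/2$ we have $(1-Q/m)^{-1/q}\le e^{2Q/(mq)}$, and this variable has $L^{q\gamma m}$ norm at most $3^{1/(q\gamma m)}$. On the complementary event we use $U_{m+1}\le|e|$ and (\ref{exp}). H\"older's inequality and (\ref{step}) then give
\begin{equation}
\|U_{m+1}\|_{q'}\le3^{1/q'-1/q}\exp\left(\frac C{\nu\sqrt\theta}\right)\|U_m\|_q+2|e|\,e^{-2\gamma m/q}. \label{rec}
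\end{equation}

It remains to iterate (\ref{rec}) from $m=j$ up to a given index $m_1\le fn$. For $m_1\le j$ there is nothing to prove, since $U_{m_1}\le|P_je|$. Take
\[
L_m=1+\log(n/m),\qquad \theta_m=L_m^{-20}/4,
\]
and let $\gamma_m$ be the corresponding value in (\ref{exp}). Then $\gamma_m\ge\frac18\log(1+c\,e^{L_m}L_m^{-20})$. So $\gamma_m\ge c$ always, and $\gamma_m\ge L_m/9$ once $L_m\ge C$.

Set $q_{m_1}=p$ and define $q_m=q_{m+1}(1+1/(\gamma_mm))$ backwards, in agreement with (\ref{qprime}). Then
\[
\log\frac{q_m}p\le\sum_{k=m}^{m_1}\frac1{\gamma_kk}\le C+9\sum_{k=m}^{m_1}\frac1{kL_k}\le C+9\log L_m .
\]
Thus $q_m\le CL_m^9$. In particular $q_m\sqrt{\theta_m}$ is bounded, as was assumed, and $q_j\le j$.

In the iteration the powers of $3$ telescope. The exponential factors have a bounded product, because $\nu\ge(1-f)n$ and $\sum_{m\le n}L_m^{10}\le Cn$. Each additive term is at most $2|e|\exp(-c\log^2n)$, because $m\ge j$. Therefore
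\[
\|U_{m_1}\|_p\le C\|U_j\|_j+C|e|/\sqrt n\le C|e|_*,
\]
which proves (\ref{goal}).

We finally pass from the increments to the projection itself. By (\ref{mean}), the matrices $(I-P_k)/(n-k)$ form a martingale. Summing their increments gives
\[
P_m-\frac mnI=\sum_{k=1}^m\frac{n-m}{n-k}\left(g_kg_k^*-\frac{I-P_{k-1}}{n-k+1}\right).
\]
Take the matrix element between a vector $e'$ and $e$. Since $\sum_k|\langle e',g_k\rangle|^2\le|e'|^2$, the square function of this martingale is at most $|e'|(\max_{k\le m}U_k+C|e|/\sqrt n)$. By (\ref{goal}) with a large exponent, $\|\max_{k\le m}U_k\|_p\le Cn^\epsilon|e|_*$. Burkholder's inequality \cite{Burk} bounds the $L^p$ norm of a martingale by a constant times that of its square function. We have thus proved the following.

\begin{theorem}\label{thm:iso}
Let $f<1$, $p\ge2$ and $\epsilon>0$. There is a constant $C=C(f,p,\epsilon)$ such that, for every determinantal projection process of rank $n\ge C$, every $m\le fn$ and all vectors $e,e'$,
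\begin{equation}
\left\|\langle e',P_me\rangle-\frac mn\langle e',e\rangle\right\|_p\le Cn^\epsilon\,|e|_*\,|e'|,
\end{equation}
where $|e|_*$ is defined in (\ref{star}).
\end{theorem}

\section{From the bulk to the edge}\label{sec:edge}

We now specialize to the GUE of size $n$. Here $v=(\psi_0,\dots,\psi_{n-1})$, where the $\psi_k$ are the orthonormal Hermite functions for the weight $e^{-nx^2/2}$. Let $e_0,\dots,e_{n-1}$ be the coordinate vectors. We need the entries
\[
\Delta_{ab}=\langle e_a,P_me_b\rangle-\frac mn\delta_{ab}
\]
for $a$ and $b$ within a bounded distance of $n$. A direct use of Theorem \ref{thm:iso} would lose too much, since these vectors have a large overlap with levels near the edges. We shall split them according to the distance from the edge.

Let $J$ be the $n\times n$ Jacobi matrix, with zero diagonal and off-diagonal entries $\sqrt{k/n}$, $1\le k<n$. Its eigenvalues are the zeros of $\psi_n$ and lie in $(-2,2)$. The monic Hermite polynomials satisfy $p_n'=np_{n-1}$. Hence
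\[
\langle e_{n-1},(x-J)^{-1}e_{n-1}\rangle=\frac{p_{n-1}(x)}{p_n(x)}=\frac{p_n'(x)}{np_n(x)},
\]
so the spectral measure $\mu$ of $e_{n-1}$ is uniform on these zeros.

We identify $u\in L^2(\mu)$ isometrically with the vector $u(J)e_{n-1}$, and write $|u|_\mu$ for its norm. By the three-term recurrence, $v(x)$ is a multiple of $(J-x)^{-1}e_{n-1}$. If $S$ consists of $j$ distinct points, none of them a zero of $\psi_n$, the range of $P_S$ is therefore the set of rational functions
\begin{equation}
R(\lambda)=\frac{R_0(\lambda)}{\prod_{x\in S}(\lambda-x)},\qquad \deg R_0<j. \label{rat}
\end{equation}

The measure $\mu$ is close to the semicircle. Indeed $\psi_n''+V\psi_n=0$ with $V(x)=n^2(1-x^2/4)+n/2$. The Pr\"ufer angle, defined by $\tan\vartheta=\sqrt V\psi_n/\psi_n'$, obeys
\[
\vartheta'=\sqrt V+\frac{V'}{4V}\sin2\vartheta .
\]
On $[-2,2]$ we have $\int|V'|/V\le C\log n$ and $\int|\sqrt V-\pi n\rho|\le C$. So the distribution functions of $\mu$ and $\rho$ differ by at most $C(\log n)/n$.

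Put $\lambda=\zeta+1/\zeta$ with $\zeta=e^{i\alpha}$, and lift both measures symmetrically to the unit circle, where $d\rho=\sin^2\alpha\,d\alpha/\pi$. For every Lipschitz function $G$ on the circle,
\begin{equation}
\left|\int G\,d\mu-\int G\,d\rho\right|\le\frac{C\log n}n\int|G'|\,d\alpha. \label{disc}
\end{equation}

Fix a small $\epsilon>0$ and introduce the scales
\[
s_0=n^{-1/3+\epsilon},\qquad s(\alpha)=s_0+|\sin\alpha|,\qquad \tau(\alpha)=\frac{s_0^3}{s(\alpha)^2}\le s_0 .
\]
Let $A$ be analytic in a neighborhood of the closed unit disk, with real Taylor coefficients, and suppose that
\begin{equation}
A(0)=A'(0)=0,\qquad |A|\le M\ \text{ and }\ |A'|\le M/s\ \text{ on the circle.} \label{A}
\end{equation}
Then $\Re A(e^{i\alpha})$ is a function of $\lambda$, and we are going to show that
\begin{equation}
|\Re A|_*\le CMj^2s_0^{3/2}. \label{cluster}
\end{equation}
By (\ref{tail}), some level lies outside $[-2-s_0^2,2+s_0^2]$ with probability at most $C\exp(-cn^{3\epsilon})$. This event makes a negligible contribution to (\ref{star}). It is therefore enough to prove that
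\begin{equation}
\left|\int AR\,d\mu\right|\le CMj^2s_0^{3/2}\,|R|_\mu \label{pair}
\end{equation}
for every real $R$ of the form (\ref{rat}), with $S$ in that interval.

We begin by moving the poles of $R$ off the circle. For $x\in S$, let $2\cos\alpha_x$ be the point of $[-2,2]$ nearest to $x$, and put $\tau_x=\tau(\alpha_x)$ and $w_x=(1-\tau_x)e^{i\alpha_x}$. Define
\[
B(\zeta)=\prod_{x\in S}\frac{1-x\zeta+\zeta^2}{(1-w_x\zeta)(1-\bar w_x\zeta)},\qquad \Omega(\alpha)=\sum_w\frac{1-|w|^2}{|1-w\zeta|^2},
\]
where $w$ runs over the $2j$ numbers $w_x,\bar w_x$.

For $|u|=1$ we have $|1-(1-\tau)u|^2=\tau^2+(1-\tau)|1-u|^2$. It follows that the factor of $B$ belonging to $x$ has modulus at most $1/(1-\tau_x)$ on the circle. When $|x|>2$ one also uses $|x|-2\le\tau_x^2$ here. As $js_0\to0$, every partial product is at most $2$. Moreover, that factor is the product of two terms $1+(w-\eta)\zeta/(1-w\zeta)$, where $\eta+1/\eta=x$ and $|w-\eta|\le C\tau_x$. Hence, on the circle,
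\begin{equation}
|B|\le2,\qquad |1-B|\le C\sum_w\frac{1-|w|}{|1-w\zeta|},\qquad |B'|\le C\Omega. \label{B}
\end{equation}
We also have
\begin{equation}
\int\Omega\,d\alpha=4\pi j,\qquad \Omega(\alpha)\le\frac{Cj}{\tau(\alpha)}. \label{Om}
\end{equation}
To check the inequality, note that a term of $\Omega$ is at most $C\tau_x/(\tau_x^2+\ell^2)$, where $\ell$ is the angular distance from $\alpha$ to the corresponding angle $\pm\alpha_x$. If $\ell\le s(\alpha_x)/2$, then $\tau(\alpha)\le4\tau_x$ and the term is at most $C/\tau_x$. Otherwise it is at most $C\tau_x/s_0^2\le C/s_0$. In both cases it is at most $C/\tau(\alpha)$.

The function
\[
F(\zeta)=R(\zeta+1/\zeta)B(\zeta)=\frac{\zeta^jR_0(\zeta+1/\zeta)}{\prod_w(1-w\zeta)}
\]
vanishes at $0$, and its numerator has degree less than $2j$. It thus lies in the subspace $H^2\ominus bH^2$ of the Hardy space, where $b$ is the Blaschke product with zeros $w$. The reproducing kernel of this subspace is $k_\zeta(u)=(1-\overline{b(\zeta)}b(u))/(1-\bar\zeta u)$, and on the circle $k_\zeta(\zeta)=|b'(\zeta)|=\Omega$. This gives the first of the inequalities
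\begin{equation}
|F|^2\le\frac\Omega{2\pi}\int|F|^2d\alpha,\qquad \int|F'|\,d\alpha\le\int|F|\Omega\,d\alpha,\qquad \int|(F^2)'|\,d\alpha\le2\int|F|^2\Omega\,d\alpha. \label{bern}
\end{equation}

The other two are of Bernstein type (see Ref. \cite{Baranov}), and we recall their proof. The function $uk_\zeta(u)^2-u(1-\bar\zeta u)^{-2}$ belongs to $bH^2$. So $F'(\zeta)$ is the scalar product of $uk_\zeta(u)^2$ with $F$. Let $|\zeta|\to1$, take absolute values and integrate in $\zeta$, using $|k_\zeta(u)|=|k_u(\zeta)|$. For $F^2$, do the same with $b^2$.

We claim that
\begin{equation}
\mathcal I:=\int|F|^2s^2\,d\alpha\le Cj^2|R|_\mu^2. \label{I}
\end{equation}
By (\ref{Om}) and the first bound in (\ref{bern}), the set $|\sin\alpha|\le cs_0/j$ carries at most half of $\int|F|^2d\alpha$ if $c$ is small. Therefore $\mathcal I\le Cj^2\int|F|^2d\rho$. On the other hand, (\ref{disc}) and (\ref{B})--(\ref{bern}) give
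\[
\int|F|^2d\rho\le\int|F|^2d\mu+\frac{C\log n}n\int|F|^2\Omega\,d\alpha\le4|R|_\mu^2+\frac{Cj\log n}{ns_0^3}\,\mathcal I .
\]
Since $ns_0^3=n^{3\epsilon}$ is much larger than $j^3\log n$, the last term can be absorbed, and (\ref{I}) follows.

Now write $1=(1-B)^2+B(2-B)$. The function $A(2-B)F$ is analytic and has a zero of order at least three at the origin. Since $4\sin^2\alpha=2-\zeta^2-\zeta^{-2}$, its integral against $\rho$ vanishes. Thus
\begin{equation}
\int AR\,d\mu=\int AR(1-B)^2d\mu+\int A(2-B)F\,d(\mu-\rho). \label{split}
\end{equation}
For the first term, (\ref{disc}) gives, with $w=w_x$ or $\bar w_x$,
\[
\int\frac{(1-|w|)^4}{|1-w\zeta|^4}\,d\mu\le C\int_0^\pi\frac{\tau_x^4\,(s(\alpha_x)^2+\ell^2)}{(\tau_x+\ell)^4}\,d\ell+\frac{C\log n}n\le Cs_0^3 .
\]
By (\ref{B}) and the Cauchy--Schwarz inequality, the first term is at most $CMj^2s_0^{3/2}|R|_\mu$.

By (\ref{disc}), (\ref{A}), (\ref{B}) and (\ref{bern}), the second term of (\ref{split}) is at most
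\[
\frac{CM\log n}n\int|F|\left(\Omega+\frac1s\right)d\alpha\le\frac{CM\log n}n\,\mathcal I^{1/2}\left[\int\left(\frac{\Omega^2}{s^2}+\frac1{s^4}\right)d\alpha\right]^{1/2}.
\]
The last integral is at most $Cj^2s_0^{-3}$ by (\ref{Om}). Using (\ref{I}) and $\log n\le ns_0^3$, we obtain the same bound as for the first term. This proves (\ref{pair}), and with it (\ref{cluster}).

We apply (\ref{cluster}) in two ways. Let $\chi_k$ be the Chebyshev polynomial with $\chi_k(\zeta+1/\zeta)=\zeta^k+\zeta^{-k}$. For fixed $k\ge2$, the choice $A=2\zeta^k$ gives $|\chi_k|_*\le Cj^2s_0^{3/2}$. The last off-diagonal entries of $J$ are $1+O(1/n)$, so
\begin{equation}
Je_{n-1}=e_{n-2}+O(1/n),\qquad \chi_k(J)e_{n-1}=e_{n-1-k}-e_{n+1-k}+O(1/n). \label{cheb}
\end{equation}
By Theorem \ref{thm:iso}, the matrix element of $P_m-(m/n)I$ between such a difference and a unit vector has $L^p$ norm at most $Cn^\epsilon j^2s_0^{3/2}$.

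There remain the functions $1$ and $\lambda/2=\cos\alpha$, which are not covered by (\ref{A}). For $0<h\le1$ let $c_h$ be, respectively,
\[
\Re\frac2{1-(1-h)\zeta^2}-1=\frac{h(2-h)}{|1-(1-h)\zeta^2|^2}\quad\text{or}\quad \Re\frac\zeta{1-(1-h)\zeta^2}=\frac{h\cos\alpha}{|1-(1-h)\zeta^2|^2}.
\]
Then $c_1$ is the function in question, and $|c_h|\le Ch/(h+|\sin\alpha|)^2$ pointwise. By (\ref{disc}), $|c_h|_\mu^2\le Ch$ for $h\ge s_0$. Furthermore $c_h-c_{h/2}=\Re A$, where $A$ is a bounded multiple of
\[
\frac{h\,\zeta^l}{(1-(1-h)\zeta^2)(1-(1-h/2)\zeta^2)},\qquad l=2\ \text{or}\ 3 .
\]
For $h\ge s_0$ this satisfies (\ref{A}) with $M=C/h$.

Telescope over dyadic $h$, stopping at the value in $[s_0,2s_0)$. This writes $c_1$ as a sum of $O(\log n)$ pieces $u_h$ with
\[
|u_h|_\mu\le C\sqrt h,\qquad |u_h|_*\le Cj^2s_0^{3/2}/h .
\]
For the last piece the second bound follows from the first. Between two pieces with $h\ge h'$, Theorem \ref{thm:iso} gives the bound
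\[
Cn^\epsilon j^2s_0^{3/2}\sqrt{h'}/h\le Cn^\epsilon j^2s_0 .
\]

We sum over the pieces, use (\ref{cheb}) and rename $\epsilon$. The conclusion is that, for $m\le fn$ and indices within a fixed distance of $n$,
\begin{equation}
\begin{aligned}
\|\Delta_{ab}\|_p&\le Cn^{-1/3+\epsilon},\\
\|\Delta_{ab}-\Delta_{a'b'}\|_p&\le Cn^{-1/2+\epsilon}\qquad\text{if } a\equiv a',\ b\equiv b'\pmod2 .
\end{aligned}\label{Delta}
\end{equation}

\section{Deformed and disordered ensembles}\label{sec:def}

Let $\varphi$ be a smooth real function with bounded derivative that coincides on $[-3,3]$ with a nonzero polynomial. Let $\Phi_t$ be the flow of $\dot x=\varphi(x)$. Translations and dilations correspond to $\varphi(x)=1$ and $\varphi(x)=x$. We denote by $d_m(t)$ the total variation distance between the laws of $(x_1,\dots,x_m)$ and $(\Phi_tx_1,\dots,\Phi_tx_m)$ under (\ref{gue}).

Let $\varrho_m$ be the density of $Y=(x_1,\dots,x_m)$ and define the score
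\[
\mathcal S_m=\frac1{\varrho_m}\sum_{i\le m}\partial_i\left(\varphi(x_i)\varrho_m\right).
\]
For a smooth compactly supported $G$, integration by parts gives
\[
\frac d{dt}\E G(\Phi_tY)=-\E[G(\Phi_tY)\,\mathcal S_m].
\]
Also, the terms of $\varrho_N\mathcal S_N$ with $i>m$ disappear when $x_i$ is integrated out. Hence
\begin{equation}
d_m(t)\le|t|\,\|\mathcal S_m\|_2,\qquad \mathcal S_m=\E[\mathcal S_N\mid Y]. \label{score}
\end{equation}

From (\ref{gue}), with the diagonal terms read as derivatives,
\[
\mathcal S_N=\sum_{i,k}\frac{\varphi(x_i)-\varphi(x_k)}{x_i-x_k}-N\sum_ix_i\varphi(x_i).
\]
By (\ref{tail}), $\varphi$ may be replaced here by the polynomial, with an exponentially small error in $L^2$. Expand the empirical measure around $N\rho$. The quadratic part is a finite sum of products of centered traces, and is bounded in $L^2$. Since $\E\mathcal S_N=0$, we obtain, with $H$ the GUE matrix,
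\begin{equation}
\mathcal S_N=-N\left[\tr W(H)-\E\tr W(H)\right]+O_{L^2}(1), \label{SN}
\end{equation}
where
\[
W(x)=x\varphi(x)-2\int\frac{\varphi(x)-\varphi(y)}{x-y}\,d\rho(y).
\]

The polynomials $\chi_k'/k$ are orthonormal for $\rho$, and their recurrence shows that $\varphi=\chi_k'/k$ corresponds to $W=\chi_k$. So $W=\sum_{k=1}^dw_k\chi_k$ for some $d$ and real numbers $w_k$. Because $\chi_k'(2)=k^2$,
\begin{equation}
\varphi(2)=\sum_kkw_k,\qquad \varphi(-2)=\sum_k(-1)^{k-1}kw_k. \label{edges}
\end{equation}
The problem is now to estimate
\[
\mathcal T=\E[\tr W(H)\mid Y]-\E\tr W(H).
\]

Let $\psi_a$ be the Hermite functions for the weight $e^{-Nx^2/2}$, let $W_{ab}=\int W\psi_a\psi_b\,dx$, and put $n=N+d$. The subscript $-$ will refer to the indices $0\le a<N$, and $+$ to the indices $N\le a<n$. Let $\Psi_\pm$ be the matrices with entries $\psi_a(x_i)$, $i\le m$, and let $K=\Psi_-^T\Psi_-$.

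By (\ref{gram}), the conditional expectation of the sum of $W$ over the missing levels is $\tr[(I-\Psi_-K^{-1}\Psi_-^T)W_{--}]$, while $\E\tr W(H)=\tr W_{--}$. Since $W$ has degree at most $d$,
\[
\Psi_-\operatorname{diag}(W(x_i))=W_{--}\Psi_-+W_{-+}\Psi_+ .
\]
Multiplying by $K^{-1}\Psi_-^T$ and taking the trace, we find
\[
\mathcal T=\tr\left(W_{+-}\Psi_-K^{-1}\Psi_+^T\right).
\]

Let $P$ be the projection that the same $m$ points define in the larger space of dimension $n$. With $\tilde K=K+\Psi_+^T\Psi_+$, its blocks are $P_{\pm+}=\Psi_\pm\tilde K^{-1}\Psi_+^T$. The identity $K\tilde K^{-1}\Psi_+^T=\Psi_+^T(I-P_{++})$ then yields
\begin{equation}
\mathcal T=\tr\left[W_{+-}P_{-+}(I-P_{++})^{-1}\right] \label{T}
\end{equation}
whenever the inverse exists.

The estimates (\ref{Delta}) concern points taken from the process of rank $n$, which is a dilated GUE of size $n$. They remain valid for our points. Indeed $\det K\le\det\tilde K$, so the ratio of the two densities is at most
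\[
\frac{(n)_m}{(N)_m}=\prod_{i=1}^d\frac{N+i}{N+i-m}\le(1-f)^{-d}\qquad\text{for } m\le fN .
\]

In particular $\|\Delta_{++}\|\le(1-f)/2$, except on an event whose probability is smaller than any power of $1/N$. That event can be ignored, as $\mathcal T$ has bounded moments. Expanding the inverse in (\ref{T}) gives
\[
\left(1-\frac mn\right)\mathcal T=\sum_{a<N\le b}W_{ab}\Delta_{ab}+O_{L^2}(N^{-2/3+\epsilon}).
\]

In this sum only $1\le b-a\le d$ occurs, and $W_{ab}=w_{b-a}+O(1/N)$. There are $k$ pairs with $b-a=k$. For odd $k$, all of them have mixed parity. For even $k$, half of them consist of even indices and half of odd ones. The second line of (\ref{Delta}) therefore gives
\[
\left(1-\frac mn\right)\mathcal T=\frac{\Delta_{N-1,N-1}+\Delta_{N,N}}2\sum_{k\ \rm even}kw_k+\Delta_{N-1,N}\sum_{k\ \rm odd}kw_k+O_{L^2}(N^{-1/2+\epsilon}).
\]
The right side is always $O_{L^2}(N^{-1/3+\epsilon})$. By (\ref{edges}), both sums vanish when $\varphi(2)=\varphi(-2)=0$. Define
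\begin{equation}
z_c=\begin{cases}1/2,&\varphi(2)=\varphi(-2)=0,\\ 2/3,&\text{otherwise.}\end{cases} \label{zc}
\end{equation}
Then (\ref{score}) and (\ref{SN}) show that $\|\mathcal S_m\|_2\le CN^{z_c+\epsilon}$ for $m\le fN$. For the complete spectrum they give $\|\mathcal S_N\|_2\le CN$.

Simple statistics show that these exponents cannot be lowered. We use the following observation. Suppose that a statistic is tight in the undeformed ensemble. If the deformation shifts it by an amount that diverges in probability, the total variation distance tends to one. If the shift converges to a nonzero constant, or to an independent nondegenerate variable, the distance stays away from zero. The reason is that, along any subsequence on which the statistic converges in law, such a shift changes the limit law.

Let $t=N^{-z}$ with $z>0$, and let $m\ge cN$. The largest observed level $x_{\max}$ is among the top $k$ eigenvalues with probability at least $1-(1-c)^k$. So $N^{2/3}(x_{\max}-2)$ is tight. The deformation shifts it by $N^{2/3-z}(\varphi(2)+o(1))$, in probability. This, or the same argument at the lower edge, settles the case $z_c=2/3$.

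Next let $g$ be a polynomial with $g'=\varphi$ on $[-3,3]$, and put $X=\sum_{i\le m}(g(x_i)-\int g\,d\rho)$. The deformation shifts $X$ by $mt\,(\int\varphi^2d\rho+o(1))$. Conditioning on the complete spectrum shows that $X/\sqrt m$ is tight. This settles the case $z_c=1/2$, after passing to subsequences on which $m/N$ converges. For $m=N$, the variable $X$ itself is tight, which gives the threshold $z=1$. We collect these results.

\begin{theorem}\label{thm:def}
Let $\varphi$ be smooth, with bounded derivative, and equal to a nonzero polynomial on $[-3,3]$. Let $z_c$ be given by (\ref{zc}). For every $f<1$ and $\epsilon>0$, the incomplete GUE spectrum satisfies
\begin{equation}
d_m(t)\le C|t|N^{z_c+\epsilon}\qquad\text{for all } m\le fN \text{ and all real } t. \label{main}
\end{equation}
If in addition $m\ge cN$ for some $c>0$, then for $z>0$ and $N\to\infty$
\begin{equation}
\begin{cases}
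d_m(N^{-z})\to0,&z>z_c,\\
\liminf d_m(N^{-z})>0,&z=z_c,\\
d_m(N^{-z})\to1,&z<z_c.
\end{cases}\label{regimes}
\end{equation}
For the complete spectrum, $m=N$, these three regimes hold with $z_c$ replaced by $1$.
\end{theorem}

The exponents (\ref{zc}) are those of independent points with density $\rho$. For one such point, the squared Hellinger distance produced by $\Phi_t$ is of order $|t|^{3/2}$ if an edge moves, and of order $t^2$ otherwise.

We now turn to the disordered ensemble $H/\sqrt{\xi/\bar\xi}$. Given $\xi$, its spectrum is the deformation with $\varphi(x)=x$ and $t=-\frac12\log(\xi/\bar\xi)$. On the event $|\xi/\bar\xi-1|\le1/2$ we have $|t|\le|\xi/\bar\xi-1|$, and we average (\ref{main}). The complementary event has probability at most $2\sigma_w/\bar\xi$.

Conversely, suppose that $\sigma_w/\bar\xi=N^{-z}$ and that $(\xi-\bar\xi)/\sigma_w$ converges in law to a standard Gaussian. The disorder then shifts $N^{2/3}(x_{\max}-2)$ by $N^{2/3-z}$ times a variable that converges to an independent standard Gaussian, and the observation above applies. For the complete spectrum one uses $\|\mathcal S_N\|_2\le CN$ and the statistic $X$ in the same way. This proves the next result.

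\begin{theorem}\label{thm:dis}
Let $\xi>0$ be independent of the GUE matrix, with mean $\bar\xi$, standard deviation $\sigma_w$ and an otherwise arbitrary law, which may depend on $N$. Fix $f<1$ and $\epsilon>0$. For $m\le fN$, the total variation distance between the incomplete spectra of the disordered ensemble and of the GUE is at most
\begin{equation}
C(f,\epsilon)\,N^{2/3+\epsilon}\,\sigma_w/\bar\xi .
\end{equation}
Suppose further that $m\ge cN$ for some $c>0$, that $\sigma_w/\bar\xi=N^{-z}$ with $z>0$, and that $(\xi-\bar\xi)/\sigma_w$ is asymptotically standard Gaussian. Then this distance follows the three regimes (\ref{regimes}) with $z_c=2/3$. For the complete spectrum it follows them with $z_c=1$.
\end{theorem}

Thus for $2/3<z<1$ the disorder can be recognized in the complete spectrum with probability tending to one. Once one level in a thousand is lost, no test does asymptotically better than guessing.

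\section{The number of missing levels}

In applications the number of lost levels is itself unknown, and it has to be inferred from the fluctuations of the observed ones \cite{BP}. The circular unitary ensemble (CUE) is the natural model for this problem, since its mean density carries no information. It corresponds to $v(\alpha)=(e^{ik\alpha})_{0\le k<n}$ with the measure $d\alpha/2\pi$.

Let $\varrho_{m,n}$ be the density of $m$ levels kept out of $n$. Deleting the coordinate $k=0$ of $v$ produces the Gram determinants of the CUE of size $n-1$, and it changes the Gram matrix by a term of rank one. Therefore
\begin{equation}
\frac{\varrho_{m,n-1}}{\varrho_{m,n}}=\frac n{n-m}\left(1-\langle e_0,P_me_0\rangle\right)=1-\frac n{n-m}\left(\langle e_0,P_me_0\rangle-\frac mn\right). \label{ratio}
\end{equation}

To estimate $|e_0|_*$ we use nearly flat polynomials with a prescribed zero, a classical device \cite{LSV}. Put $l=\lfloor(n-1)/j\rfloor$ and $\tau=(\log n)^2/l$, and let
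\[
q(u)=1-\sum_{k=1}^{l-1}\tau(1-\tau)^{k-1}u^k-(1-\tau)^{l-1}u^l .
\]
Then $q(0)=1$ and $q(1)=0$. On the unit circle, $q$ differs from $(1-u)/(1-(1-\tau)u)$ by at most $2(1-\tau)^{l-1}$, so $|q|\le1+\tau$ there.

Given a set $S$ of $j$ angles, the polynomial $q_S(u)=\prod_{\alpha\in S}q(e^{i\alpha}u)$ has degree less than $n$. Its vector of coefficients is orthogonal to $v(\alpha)$ for every $\alpha\in S$. Hence
\[
|P_Se_0|^2\le\|1-q_S\|_{H^2}^2=\|q_S\|_{H^2}^2-1\le(1+\tau)^{2j}-1\le\frac{Cj^2\log^2n}n .
\]
By Theorem \ref{thm:iso} and (\ref{ratio}), the total variation distance between $\varrho_{m,n-1}$ and $\varrho_{m,n}$ is at most $Cn^{-1/2+\epsilon}$. The triangle inequality gives our last result.

\begin{theorem}\label{thm:cue}
Fix $f<1$ and $0<\epsilon<1/2$. For $m\le fN$ and $k\ge0$, the total variation distance between $m$ levels kept at random from the CUE of size $N$ and $m$ levels kept from the CUE of size $N+k$ is at most $C(f,\epsilon)\,kN^{-1/2+\epsilon}$.
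\end{theorem}

In particular, let $k=\lceil3N^{1/2-\epsilon}\rceil$ and apply the theorem with $\epsilon/2$. For large $N$, no estimator comes within $N^{1/2-\epsilon}$ of the number of missing levels with probability at least $2/3$ in both ensembles.

\section{Conclusion}

We have studied the joint effect of the two deformations of Ref. \cite{BCP} on the whole GUE spectrum. The law of the largest level passes continuously from TW to Weibull as levels are removed. The sensitivity of the spectrum to polynomial deformations behaves differently: its exponents take the values of an uncorrelated sequence as soon as a fixed positive fraction is lost. The largest observed level then reaches the optimal exponent for detecting disorder.

Two limitations remain. The proof uses the determinantal structure, and nothing is claimed for the orthogonal and symplectic ensembles. The upper bounds also lose a factor $N^\epsilon$. At the critical exponent we therefore know that the distance stays away from zero, but not whether it stays away from one.

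\end{document}
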